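# How Much Pairing Does Deep CCA Need? A Threshold for Post-Nonlinear Multimodal Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deep canonical correlation analysis (DeepCCA) provably extracts the components shared by two post-nonlinear mixtures, provided that the samples of the two views are correctly paired. This paper asks how much of the pairing is needed. The learner receives a list of $L$ candidate pairs, of which an unknown subset of size $n$ is correct. With $D$ shared components, we show that $n\ge CL^{1/(D+1)}$ suffices to recover them with error $O(1/n)$. The distortions and the learned functions need only be invertible, and the exponent does not depend on the number of private components. In particular, no pairing information is needed when $D\ge2$: two shuffled data sets of size $N$ can be linked and unmixed once they have order $N^{2/(D+1)}$ entities in common. Conversely, below the threshold the data can be indistinguishable from uniform noise. The two bounds agree up to a constant for $D\ge2$ and up to a logarithmic factor for $D=1$.**

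***Index Terms*—Post-nonlinear mixture model, noisy correspondence, unpaired multimodal learning, identifiability, sample complexity**

## I. Introduction

Two recordings of the same entity have something in common. Canonical correlation analysis (CCA) and its deep variants [3] look for this common part by transforming the recordings until they agree. Lyu and Fu showed that a DeepCCA criterion identifies it under a *post-nonlinear mixture* (PNM) model, first with unlimited data [1] and then with finitely many samples [2].

Both results assume that the $\ell$th samples of the two views describe the same entity. This often fails. Captions collected from the web are attached to the wrong images, and anonymized databases come with no pairing at all.

Wrong pairs look especially dangerous under the PNM model. A flexible learner may choose one value per channel for every sample, whereas a pair imposes only one equation per shared component. A parameter count therefore suggests that *any* pairing can be fitted exactly. The only obstacle is the invertibility constraint of [1], [2], which fixes the order of the values within each channel. We show that this constraint is enough, even when almost all candidate pairs are wrong.

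**Contributions.** We prove that invertible functions can fit only $O(L^{1/(D+1)})$ disjoint false pairs from a list of $L$ candidates. When the number of true pairs exceeds this level by a large constant factor, maximizing the number of fitted pairs recovers most true pairs and the shared components. We then give a minimax converse for all estimators. It has the same exponent for every $D$ and the same order for $D\ge2$.

## II. Background

### A. Generative Model and DeepCCA

In the model of [1], [2], a sample of view $q\in\{1,2\}$ is

$$x^{(q)}=g^{(q)}(t^{(q)}),\qquad t^{(q)}=A^{(q)}\begin{bmatrix}s\\ c^{(q)}\end{bmatrix}\in\mathbb R^{M_q}. \tag{1}$$

Here $s\in\mathbb R^D$ is shared, $c^{(q)}\in\mathbb R^{D_q}$ is private, and $g^{(q)}$ applies an unknown invertible function to each channel. The criterion seeks channelwise invertible maps $f^{(q)}$ and matrices $B^{(q)}\in\mathbb R^{D\times M_q}$ such that

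$$B^{(1)}f^{(1)}(x^{(1)})=B^{(2)}f^{(2)}(x^{(2)}). \tag{2}$$

It enforces (2) by least squares, under a whitening constraint that makes each $B^{(q)}$ have rank $D$.

### B. Existing Theory and the Pairing Gap

Given $N$ correct pairs, bounded fourth derivatives and a function class of controlled complexity, [2] bounds the leakage of private components by a quantity that decays at best as $N^{-1/8}$.

The closest guarantees under imperfect pairing concern linear models. Nakada *et al.* [4] allow wrong pairs when a non-negligible portion is correct. Sturma *et al.* [5] and Timilsina *et al.* [6] match distributions instead of samples. They need no common entities, but require non-Gaussianity or variability between the modalities. Unknown pairings are also studied in unpaired CCA [7], unlabeled sensing [8], broken-sample detection [9], and matching under an unknown affine map or rotation [10], [11]. Several of these works allow noise, which we do not, but their unknown maps have finitely many parameters.

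Geometrically, the nearest work is that of Arias-Castro *et al.* [12], [13] on curves and surfaces through random points. Their balance between tube volume and entropy gives the order $L^{1/(D+1)}$ for Lipschitz *curves* through $L$ points in $\mathbb R^{D+1}$. Our result shows that the surfaces (2) behave like these curves, whatever their dimension and with no Lipschitz bound.

## III. Main Result

We observe $N_q$ samples of view $q$. A *matching* is a set of pairs in $[N_1]\times[N_2]$ in which no sample appears twice. An unknown matching $\mathcal M$ contains the *true* pairs, and all other pairs are *false*. The learner is given a list $\mathcal E\subseteq[N_1]\times[N_2]$. Both sets are fixed before the samples are drawn. Put

$$L=|\mathcal E|\ge1,\qquad n=|\mathcal M\cap\mathcal E|,\qquad n_*=L^{1/(D+1)}.$$

**Assumption 1** Each $A^{(q)}$ is square and invertible, and each of its rows has a nonzero entry in the last $D_q$ columns. Each $g_m^{(q)}$ is continuous and strictly monotone.

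**Assumption 2** The latent vector $z=(s,c^{(1)},c^{(2)})$ of each true pair has law $P$. This law has a density on an open convex set $\mathcal Z$, bounded away from zero on compact subsets. The true pairs and the samples without a partner are mutually independent.

**Assumption 3** There are univariate densities $\pi_m^{(q)}$ and a constant $\kappa$ such that, for every sample of view $q$, the vector $t^{(q)}$ has a density at most $\kappa\prod_m\pi_m^{(q)}(t_m)$.

Assumption 1 holds for generic square mixing matrices. For generic tall ones, it suffices to keep any $D+D_q$ channels. Assumptions 2 and 3 cover nondegenerate Gaussian latents and uniform latents on a box. Samples without a partner may have different, unknown laws.

We replace least squares by a consensus criterion, in the spirit of [14]:

$$\begin{aligned}\max_{\mathcal J,\,B^{(q)},\,f^{(q)}}\quad&|\mathcal J|\\ \text{s.t.}\quad&\mathcal J\subseteq\mathcal E\text{ is a matching whose pairs all satisfy (2)},\\&\operatorname{rank}B^{(q)}=D,\quad f_m^{(q)}\text{ strictly monotone}.\end{aligned} \tag{3}$$

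The ground truth is feasible with value $n$. All constants below may depend on the dimensions, $A^{(q)}$, $P$, $\kappa$ and $\delta$. They never depend on the distortions, $N_q$, $\mathcal E$ or $\mathcal M$.

**Theorem 1 (Recovery)** *Under Assumptions 1–3, there is a constant $C_0$, depending only on the dimensions and $\kappa$, and for each $\delta\in(0,1)$ a constant $C_\delta$, such that the following holds. If $n\ge C_\delta n_*$, then with probability at least $1-2e^{-n_*}$ every feasible point of (3) with $|\mathcal J|\ge n$ has two properties.*

*(a) $\mathcal J$ contains at most $C_0n_*$ false pairs and misses at most $C_0n_*$ listed true pairs.*

*(b) There are a nonsingular matrix $\Theta$ and a vector $\theta$ such that, for a fresh true pair,*

$$P\Big\{\max_{q}\big\|\Theta B^{(q)}f^{(q)}(x^{(q)})+\theta-s\big\|>\frac{C_\delta}{n}\Big\}\le\delta .$$

Two lists are of particular interest.

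- *Unreliable pairs, $L=N$.* Order $N^{1/(D+1)}$ correct pairs suffice. For $D=2$, the correct fraction may be as small as order $N^{-2/3}$.
- *No pairing, $L=N^2$.* Order $N^{2/(D+1)}$ common entities suffice. For $D\ge2$, a completely shuffled data set is therefore re-paired up to $o(N)$ errors and unmixed with error $O(1/N)$. This includes Gaussian latents, for which the two marginal distributions do not reveal which directions are shared.

For the converse, call $A^{(1)}$ *generic* if the matrix $B_\star$ formed by the first $D$ rows of $(A^{(1)})^{-1}$ has no vanishing $D\times D$ minor. Set $\lambda=1$ for $D\ge2$ and $\lambda=\log_2(2n)$ for $D=1$.

**Theorem 2 (Converse)** *Let $D_1\ge2$. Fix $A^{(q)}$ and $P$ as in Assumptions 1 and 2, with $A^{(1)}$ generic, the density of $P$ bounded, and $t^{(q)}\in[-1,1]^{M_q}$ almost surely. For each $\delta\in(0,1/2)$ there is $c_\delta>0$ with the following property. Suppose that no sample occurs in more than $\sqrt L$ candidate pairs, and that $n\ge1$ satisfies*

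$$\lambda\, n^{D+1}\le c_\delta L .$$

*Then there is a prior on instances, each having at least $n$ listed true pairs, under which the data are within total variation distance $\delta$ of independent uniform samples from the cubes $[-1,1]^{M_q}$. Every instance satisfies Assumptions 1–3 with the given $A^{(q)}$ and $P$ and a fixed $\kappa$.*

Both lists above satisfy the condition on occurrences. Since uniform noise carries no trace of the mixing matrices, even a rough estimate is impossible.

**Corollary 1** *Let $D_1\ge2$ and let $P$ be uniform on a unit cube. There are two mixing systems and a constant $\varepsilon_0>0$ such that the following holds for all small $\delta$, in the regime of Theorem 2. For any method that learns a map $\hat y:\mathbb R^{M_1}\to\mathbb R^D$, there is an instance with one of these systems and at least $n$ listed true pairs on which, with probability at least $1/2-\delta$,*

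$$P\{\|\Theta\hat y(x^{(1)})+\theta-s\|>\varepsilon_0\}>1/4\quad\text{for all }\Theta,\theta .$$

## IV. Proof of Main Theorem

Number the channels of both views by $m\in[K]$, where $K=M_1+M_2$, and put $d=K-D=\dim z$. Write $h_m=f_m\circ g_m$. Let $b_m$ be the columns of $B=[B^{(1)},-B^{(2)}]$. The letters $C,c$ denote positive constants that may change from line to line.

The first step extends the first-moment bound for increasing subsequences [15]. We count order patterns as one counts point configurations [17], using Warren's theorem [16]: *$k\ge v$ real polynomials of degree at most two in $v$ variables have at most $(8ek/v)^v$ sign vectors without zero entries.*

**Lemma 1** *With probability at least $1-e^{-n_*}$, every feasible $\mathcal J$ in (3) contains at most $C_0n_*$ false pairs.*

*Proof:* Let $j\ge2$. Call a $K$-tuple of strict orders on $[j]$ *flat* if it is given by the coordinates of $j$ points in some $d$-dimensional subspace of $\mathbb R^K$.

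Such a subspace is the graph of a $D\times d$ matrix over one of $\binom KD$ coordinate subspaces. The matrix and the points are described by $v=d(j+D)$ variables. The orders are determined by the signs of $K\binom j2$ polynomials of degree at most two. Repeat polynomials until there are $k=Kj(j+D)$ of them. Since $K\le2d$, the number of flat tuples is at most

$$\binom KD(16ej)^{d(j+D)}\le C^jj^{dj}.$$

Call a matching of $j$ false pairs *free* if its $2j$ samples include no true pair. These samples are then independent. Under the product density of Assumption 3, all $(j!)^K$ order tuples are equally likely. Hence the $t$-values of a fixed free matching have a flat order tuple with probability at most

$$\kappa^{2j}C^jj^{dj}/(j!)^K\le C^jj^{-Dj}.$$

If the matching satisfies (2), its vectors $(h_m(t_m))_m$ lie in $\ker B$. Changing the sign of each decreasing $h_m$ shows that its order tuple is flat. The list contains at most $(eL/j)^j$ matchings of size $j$. So the probability that some free one can be fitted is at most $(CL/j^{D+1})^j$. This is at most $e^{-n_*}$ for $j=\lceil C'n_*\rceil$ with $C'$ large.

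Finally, within a matching, each false pair is linked through true partners to at most two others. Any matching of $3j$ false pairs therefore contains a free one of size $j$. ∎

Since $|\mathcal J|\ge n$, Lemma 1 proves (a). For (b), write $t_m=a_m^\top z$ for a true pair, and define

$$\Phi(z)=\sum_{m=1}^K b_mh_m(a_m^\top z).$$

Let $\eta>0$ be a small constant, chosen at the end. The constants $C,c$ in the rest of this section do not depend on it. If $C_\delta\ge C_0/\eta$, then

$$\Phi\text{ vanishes at all but at most }\eta n\text{ of the latent vectors of the listed true pairs.} \tag{4}$$

These $n$ vectors are i.i.d. with law $P$. We call them the *data points*.

### A. Bounding the Learned Functions

Choose a compact convex set $U_0\subset\mathcal Z$ with $P(U_0)\ge1-\delta/2$. Choose $z_0$ and $r>0$ such that the closed ball $\mathbb B(z_0,2r)$ lies in $U_0$ and the sets $U_k=U_0+\mathbb B(0,kr)$, $k=1,2$, lie in $\mathcal Z$. Put

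$$J_m(z,\rho)=a_m^\top\mathbb B(z,\rho),\qquad \omega(z,\rho)=\max_m\|b_m\|\operatorname{osc}(h_m,J_m(z,\rho)),$$

where osc is the supremum minus the infimum.

Rescale $h_m$ and $b_m$ inversely so that $h_m$ has oscillation one on $J_m(z_0,r)$. Then multiply $B$ on the left by a nonsingular matrix so that $BB^\top=I$. Neither operation affects (4) or (b), and now $\omega(z_0,r)\le1$.

By Assumption 1, no two of the $a_m$ are parallel. Define $\gamma>0$ by $\max_{m\ne m'}|\cos\angle(a_m,a_{m'})|=1-3\gamma$. There is a fixed finite family of balls in $U_2$ such that every ball of radius $\gamma r$ in $U_2$ contains one of them. By Chernoff's bound, with probability at least $1-Ce^{-cn}$ each of them contains $cn$ data points. For $\eta<c$, every ball of radius $\gamma r$ in $U_2$ then contains a zero of $\Phi$.

Fix $z\in U_0$ and $m$. Take zeros $z^\pm$ within $\gamma r$ of $z\pm(1+\gamma)r\,a_m/\|a_m\|$. The two numbers $a_m^\top z^\pm$ enclose $J_m(z,r)$. For $m'\ne m$, both $a_{m'}^\top z^\pm$ lie in $J_{m'}(z,(1-\gamma)r)$. Monotonicity and the equality $\Phi(z^+)=\Phi(z^-)$ give

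$$\omega(z,r)\le K\omega(z,(1-\gamma)r)\le K\omega(z',r)\qquad\text{whenever }\|z-z'\|\le\gamma r .$$

Iterating along segments from $z_0$ yields $\omega(z,r)\le C$ on $U_0$. Thus $b_mh_m$ has oscillation at most a constant $H$ on $I_m=a_m^\top U_1$.

### B. From Fitted Pairs to Unseen Samples

Let $F$ be one coordinate of $\Phi$. Subtract from each summand its value at a zero of $\Phi$ in $U_0$. Then $F(z)=\sum_m\phi_m(a_m^\top z)$, where $\phi_m$ is monotone and $|\phi_m|\le H$ on $I_m$.

Cut $I_m$ into $R=\lfloor\eta n/(32K)\rfloor$ equal cells, and record the integers $\lfloor R\phi_m/H\rfloor$ at the cell endpoints. By monotonicity, there are at most $\big(2\binom{3R+1}{R+1}\big)^K\le32^{KR}\le e^{\eta n/8}$ possible records.

Call a cell *steep* if its two integers differ by more than $1/\eta$. Each channel has at most $2\eta R$ steep cells. On each cell, let $\bar\phi_m$ equal $H/R$ times the left integer. On cells that are not steep, $|\phi_m-\bar\phi_m|\le2H/(\eta R)$. Put

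$$\varepsilon=\frac{4KH}{\eta R}\le\frac{C}{\eta^2n}.$$

Let $S$ be the set of $z\in U_1$ for which no $a_m^\top z$ lies in a steep cell and $|\sum_m\bar\phi_m(a_m^\top z)|>\varepsilon/2$. This set is determined by the record. It contains no zero of $F$, so by (4) it contains at most $\eta n$ data points.

A fixed set of probability at least $2\eta$ contains so few data points with probability at most $e^{-\eta n/4}$. A union bound over records shows that, with probability at least $1-e^{-\eta n/8}$, we have $P(S)<2\eta$ for all solutions at once. Outside $S$ and the steep cells, $|F|\le\varepsilon$. Since the density is bounded below on $U_1$,

$$\operatorname{vol}\{z\in U_1:|F(z)|>\varepsilon\}\le C\eta. \tag{5}$$

### C. Removing the Nonlinearity

Write $\Delta_\alpha\phi(t)=\phi(t+\alpha)-\phi(t)$. The next lemma combines Hyers' stability argument [18] with the self-correction idea of Blum, Luby and Rubinfeld [19].

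**Lemma 2** *Let $\phi:[0,6]\to\mathbb R$ be bounded and measurable, and let $\eta<1/6$. Suppose that, for all $\alpha,\beta\in[0,2]$, we have $|\Delta_\alpha\Delta_\beta\phi|\le\varepsilon$ on $[0,2]$ outside a set of measure $\eta$. Then $\phi$ is within $10\varepsilon$ of an affine function on $[0,1]$ outside a set of measure $4\eta$.*

*Proof:* Fix $\alpha\in[0,1]$. The points $(t,t')\in[0,2]^2$ with $|\Delta_\alpha\phi(t)-\Delta_\alpha\phi(t')|>\varepsilon$ have area at most $4\eta$. So some value $\psi(\alpha)=\Delta_\alpha\phi(t')$ satisfies $|\Delta_\alpha\phi-\psi(\alpha)|\le\varepsilon$ on $[0,2]$ outside a set of measure $2\eta$.

For $\alpha+\beta\le1$, evaluate the identity $\Delta_{\alpha+\beta}\phi(t)=\Delta_\alpha\phi(t)+\Delta_\beta\phi(t+\alpha)$ at a point $t\in[0,1]$ that avoids the three exceptional sets. This gives

$$|\psi(\alpha+\beta)-\psi(\alpha)-\psi(\beta)|\le3\varepsilon.$$

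Subtract $\psi(1)t$ from $\phi$, so that $\psi(1)=0$, and let $V=\sup|\psi|<\infty$. For $\alpha\le1/2$ we have $|\psi(\alpha)|\le(V+3\varepsilon)/2$. For $\alpha>1/2$ we have $|\psi(\alpha)|\le|\psi(1-\alpha)|+3\varepsilon$. Hence $V\le9\varepsilon$.

It follows that the points $(t,t')\in[0,1]^2$ with $|\phi(t)-\phi(t')|>10\varepsilon$ have area at most $4\eta$. Fixing a suitable $t'$ proves the claim. ∎

Let $m$ be a channel of view 1; the other view is symmetric. By Assumption 1, there is a vector $v$ supported on the $c^{(1)}$ coordinates with $a_m^\top v=1$. There is also a vector $w$ with $a_m^\top w=1$ that is orthogonal to the other $a_{m'}$ of view 1. A difference along $v$ removes view 2, and a difference along $w$ removes the rest of view 1. Therefore

$$F(z+\alpha v+\beta w)-F(z+\alpha v)-F(z+\beta w)+F(z)=\Delta_\alpha\Delta_\beta\phi_m(a_m^\top z). \tag{6}$$

Let $\rho=r/(4\|v\|+4\|w\|)$, $z_*\in U_0$ and $t_*=a_m^\top z_*$. For $z\in\mathbb B(z_*,r/2)$ and $\alpha,\beta\in[0,2\rho]$, the four points in (6) lie in $U_1$. For $t\in[t_*,t_*+2\rho]$, the section $\{a_m^\top z=t\}$ of this ball passes within $r/4$ of its center, so its volume is bounded below. By (5), $|\Delta_\alpha\Delta_\beta\phi_m|\le4\varepsilon$ on $[t_*,t_*+2\rho]$ outside a set of measure $C\eta$. Lemma 2 now gives an affine approximation on $[t_*,t_*+\rho]$.

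Cover $a_m^\top U_0$ by boundedly many such intervals, each overlapping the next by at least half. For small $\eta$, neighboring approximations are $C\varepsilon$-close on a set of measure at least $\rho/4$, and hence on all of $I_m$. Collecting the $D$ coordinates gives vectors $u_m,u_m'\in\mathbb R^D$ with

$$\|b_mh_m(t)-u_mt-u_m'\|\le C\varepsilon\quad\text{on }a_m^\top U_0\text{ outside a set of measure }C\eta. \tag{7}$$

### D. Final Bound

By (5) and (7), two statements hold on $U_0$ outside a set of volume $C\eta$. First, $\|\Phi\|\le C\varepsilon$. Second,

$$B^{(q)}f^{(q)}(x^{(q)})=\Theta_qs+\Omega_qc^{(q)}+\theta_q+O(\varepsilon),$$

where $[\Theta_q,\Omega_q]=\pm[u_m]_{m\in\text{view }q}\,A^{(q)}$. An affine function that is $O(\varepsilon)$ on half of $U_0$ has coefficients $O(\varepsilon)$. Hence $\Omega_1$, $\Omega_2$, $\Theta_1-\Theta_2$ and $\theta_1-\theta_2$ are all $O(\varepsilon)$.

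It remains to invert $\Theta_1$. Let $y\in\mathbb R^D$ be a unit vector. Since $BB^\top=I$, some $m$ has $|y^\top b_m|\ge K^{-1/2}$. Choose points $t^\pm\in J_m(z_0,2r)$ that satisfy (7) and enclose $J_m(z_0,r)$. The normalization of $h_m$ gives

$$K^{-1/2}\le|y^\top b_m|\,|h_m(t^+)-h_m(t^-)|\le C|y^\top u_m|+C\varepsilon\le C\|y^\top\Theta_1\|+C\varepsilon .$$

Thus $\|\Theta_1^{-1}\|\le C$ for small $\varepsilon$. Take $\Theta=\Theta_1^{-1}$ and $\theta=-\Theta\theta_1$.

Fix $\eta$ small enough for the steps above, and so that sets of volume $C\eta$ have probability at most $\delta/2$. Then take $C_\delta$ large enough that $R\ge1$, that $\varepsilon$ is small, and that $Ce^{-cn}+e^{-\eta n/8}\le e^{-n_*}$. This proves Theorem 1. ∎

## V. Proof of the Converse

We use the second-moment method for mixtures [20]. The prior makes the distortions random at every scale, which conceals small groups of true pairs as well as large ones. It depends on an integer $\bar n\ge2$ of order $n$, fixed in Section V-B.

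### A. Random Distortions

Let $\Lambda(x)=\max(1-|x|,0)$, $l_0=\lceil\log_2\bar n\rceil$ and $\tau=1/(2D)$. Define

$$w_l=\begin{cases}\zeta\,2^{-\tau|l-l_0|},&D\ge2,\\ \zeta\,l_0^{-1}2^{-\tau\max(l-l_0,0)},&D=1.\end{cases}$$

For the first $D+1$ channels of view 1, let $g_m=f_m^{-1}$, where

$$f_m(x)=x+\sum_{l\ge0}\sum_{|k|<2^l}w_l2^{-l}\xi_{mlk}\Lambda(2^lx-k)$$

and the $\xi_{mlk}$ are i.i.d. uniform on $[-1,1]$. All other channels are undistorted. Since $\sum_lw_l\le C\zeta$, a small constant $\zeta$ keeps the slopes of $f_m$ in $[1-\delta,1+\delta]$. Each $f_m$ fixes $\pm1$, so it is within $\delta$ of the identity. Write $f$ for the resulting map of view 1.

**Lemma 3** *Let $x=(x_1,\dots,x_r)$ be independent and uniform on $[-1,1]^{M_1}$, with $1\le r\le\bar n$. Given $x$, the vector $(B_\star f(x_i))_{i\le r}$ has a density $\varphi_x$ such that*

$$\sup_{s_1,\dots,s_r}\sum_{\sigma\in\mathfrak S_r}\varphi_x(s_{\sigma(1)},\dots,s_{\sigma(r)})\le G(x),\qquad \mathbb E\,G(x)\le(C\lambda r\bar n^{D-1})^r .$$

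*Proof:* We first bound each term, and then count the nonzero terms.

Fix $m\le D+1$. Let $\rho_{mi}$ be the distance from $x_{i,m}$ to $\{\pm1,x_{1,m},\dots,x_{i-1,m}\}$. Choose $l_i$ with $\rho_{mi}/4<2^{-l_i}\le\rho_{mi}/2$. The nearest hat function of level $l_i$ is at least $1/2$ at $x_{i,m}$ and vanishes at all earlier points.

Condition on all coefficients except those of these $r$ hats. The values $(f_m(x_{i,m}))_i$ are then a triangular affine function of the remaining coefficients. Their density is at most $\prod_i2^{l_i}/w_{l_i}\le\prod_i\Psi(\rho_{mi})$, where

$$\Psi(\rho)=\begin{cases}C\rho^{-1}[(\bar n\rho)^\tau+(\bar n\rho)^{-\tau}],&D\ge2,\\ C\lambda\rho^{-1}[1+(\bar n\rho)^{-\tau}],&D=1.\end{cases}$$

Any $D$ columns of $B_\star$ are independent. So we may condition on any one of the $D+1$ random channels and bound $\varphi_x$ using the other $D$. The geometric mean of these bounds is

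$$\varphi_x\le W(x):=C^r\prod_{m\le D+1}\prod_{i\le r}\Psi(\rho_{mi})^{D/(D+1)} .$$

Given the earlier points, $\Pr(\rho_{mi}\le u)\le ru$. The conditional mean of $\rho_{mi}^{-\beta}$ is therefore at most $r^\beta/(1-\beta)$ for $0<\beta<1$. Since $(1+\tau)D/(D+1)<1$, we can integrate one point at a time. For $D=1$ this gives $\mathbb EW\le(C\lambda r)^r$. For $D\ge2$ it gives

$$\mathbb EW\le\big(Cr(\bar n/r)^\tau\big)^{Dr}\le(Cr\bar n^{D-1})^r .$$

We take $\varphi_x$ to vanish outside the set of attainable values. Choose a row $b^\top$ of $B_\star$ whose entry in the undistorted channel $D+2$ is nonzero. The possible maps $f$ consist of uniformly Lipschitz univariate functions, so they have a $1/r$-net of size $C^r$ in the sup norm. For a net element $\bar f$, put $y_i=b^\top\bar f(x_i)$.

If $\sigma$ gives a nonzero term, then for some $\bar f$ the coordinate of $s_{\sigma(i)}$ corresponding to $b$ is within $C/r$ of $y_i$ for all $i$. If $\sigma_0$ and $\sigma$ use the same $\bar f$, then $\sigma'=\sigma_0^{-1}\sigma$ satisfies

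$$|y_{\sigma'(i)}-y_i|\le2C/r\quad\text{for all }i. \tag{8}$$

Hence the number of nonzero terms is at most the number $Z(x)$ of pairs $(\bar f,\sigma')$ satisfying (8).

Condition on all channels of $x$ except channel $D+2$. This fixes $W$ and leaves the $y_i$ independent with bounded densities. A permutation with $k$ cycles satisfies (8) with probability at most $(C/r)^{r-k}$. The sum of these bounds over $\mathfrak S_r$ is $\prod_{i<r}(1+Ci/r)\le(1+C)^r$. So $Z$ has conditional mean at most $C^r$, and $G=WZ$ has the required properties. ∎

### B. Hiding the True Pairs

Let $\mu_q$ be uniform on $[-1,1]^{M_q}$, and let $P_f$ be the law of an observed true pair. Its marginals $P_f^{(q)}$ have uniformly bounded densities. So there is a constant $p\in(0,1/2]$ for which $R_f^{(q)}=(\mu_q-pP_f^{(q)})/(1-p)$ is a probability measure. Define

$$\Pi_f=pP_f+(1-p)R_f^{(1)}\otimes R_f^{(2)}.$$

Its marginals are $\mu_1$ and $\mu_2$ for *every* $f$.

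Put $\bar n=\lceil8n/(p\delta)\rceil$. Draw a matching $\mathcal K\subseteq\mathcal E$ of size $\bar n$ by repeatedly choosing a uniform pair disjoint from those already chosen. Each choice excludes at most $2\sqrt L$ pairs. For small $c_\delta$, at least $L/2$ pairs therefore remain at every step, and

$$\Pr(\mathcal J\subseteq\mathcal K)\le(2\bar n/L)^{|\mathcal J|}\quad\text{for every fixed }\mathcal J. \tag{9}$$

Draw $f$ independently of $\mathcal K$. Then draw the pairs of $\mathcal K$ independently from $\Pi_f$, and all other samples from $\mu_q$. The true pairs are those drawn from the component $P_f$.

Given $f$, $\mathcal K$ and the set of true pairs, Assumptions 1–3 hold with uniform $\pi_m^{(q)}$ and a fixed $\kappa$. By Chebyshev's inequality, there are at least $n$ true pairs with probability at least $1-\delta/2$. Conditioning on this event costs at most $\delta/2$ in total variation. It thus suffices to show that the unconditioned law $Q$ of the data is within $\delta/2$ of the uniform law $Q_0$.

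### C. Second Moment

Let $\ell_j(x,x')$ be the density of $\mathbb E_f\Pi_f^{\otimes j}$ with respect to $(\mu_1\otimes\mu_2)^{\otimes j}$. Under $P_f$, the vector $(x^{(1)},c^{(2)})$ has a bounded density and $s=B_\star f(x^{(1)})$. Also $R_f^{(q)}\le2\mu_q$. Expanding over the set $T$ of true pairs shows that $\ell_j$ exists and

$$\ell_j(x,x')\le C^j\sum_{T\subseteq[j]}\varphi_{x_T}(s_T).$$

Here $s_i$ is read off linearly from the undistorted sample $x_i'$, and the term $T=\emptyset$ equals one. Summing over permutations of the second view gives

$$\sum_{\sigma\in\mathfrak S_j}\ell_j(x,x'_\sigma)\le C^j\sum_{T\subseteq[j]}\binom j{|T|}(j-|T|)!\,G(x_T).$$

The right side does not involve $x'$, and $\ell_j(x,\cdot)$ integrates to one. Lemma 3 therefore yields

$$S_j:=\mathbb E_{Q_0}\Big[\ell_j(x,x')\sum_\sigma\ell_j(x,x'_\sigma)\Big]\le(C\lambda j\bar n^{D-1})^j. \tag{10}$$

Write $\ell_{\mathcal K}$ for $\ell_{|\mathcal K|}$ evaluated on the pairs of $\mathcal K$, so that $dQ/dQ_0=\mathbb E_{\mathcal K}\ell_{\mathcal K}$. Let $\mathcal K'$ be an independent copy of $\mathcal K$, and consider $\mathbb E_{Q_0}[\ell_{\mathcal K}\ell_{\mathcal K'}]$.

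If a sample is covered by only one of the two matchings, integrating it out deletes its pair, because $\Pi_f$ has fixed marginals. Repeat this until the remaining matchings $\mathcal J\subseteq\mathcal K$ and $\mathcal J'\subseteq\mathcal K'$ cover the same samples. If they are empty, the integral is one. Otherwise, $\mathcal J'$ arises from $\mathcal J$ by permuting its second-view samples. Summing over all possibilities and using (9) and (10), we get

$$\mathbb E_{Q_0}\Big(\frac{dQ}{dQ_0}\Big)^2-1\le\sum_{j=1}^{\bar n}\binom{\bar n}j\Big(\frac{2\bar n}L\Big)^jS_j\le\sum_{j\ge1}\Big(\frac{C\lambda\bar n^{D+1}}L\Big)^j .$$

For small $c_\delta$ this is at most $\delta^2$. By the Cauchy–Schwarz inequality, the total variation distance is at most $\delta/2$. This proves Theorem 2. ∎

### D. Proof of Corollary 1

Take a mixing system, and obtain a second one by exchanging columns $1$ and $D+1$ of $A^{(1)}$. Almost every sufficiently small choice makes both admissible in Theorem 2. Put $u=(A^{(1)})^{-1}x^{(1)}$, using the first matrix in both cases.

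In every instance constructed above, the law of $u$ for a fresh true pair is within $O(\delta)$ in total variation of the uniform law on the unit cube. Up to an error $O(\delta)$, the shared vector is $(u_1,\dots,u_D)$ in the first system and $(u_{D+1},u_2,\dots,u_D)$ in the second.

Let $\mathcal A_k$ be the event that, for uniform $u$, some affine image of $\hat y(A^{(1)}u)$ is within $2\varepsilon_0$ of the $k$th of these vectors with probability at least $2/3$. For small $\delta$, the inequality of the corollary holds in system $k$ whenever $\mathcal A_k$ fails.

If both events occurred, $(u_1,\dots,u_{D+1})$ would lie within $4\varepsilon_0$ of a hyperplane with probability at least $1/3$. This is impossible for small $\varepsilon_0$. Hence $Q_0(\mathcal A_k)\le1/2$ for some $k$. By Theorem 2, $\mathcal A_k$ has probability at most $1/2+\delta$ in some instance of system $k$. ∎

## VI. Conclusions

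For square post-nonlinear mixtures with $D\ge2$ shared components and at least two private components in one view, the minimax number of correct pairs needed among $L$ evenly spread candidates has order $L^{1/(D+1)}$. Above this level, invertibility alone separates most true pairs from false ones, even when no pairing is supplied.

The result has several limits. It is information-theoretic, and we give no efficient algorithm for (3). The model is noiseless, as in [1], [2], but we require a joint latent density, which excludes shared components confined to a curve. The converse uses the freedom to choose the laws of samples without a partner, so the threshold may be lower when these laws are restricted or when channels are redundant. For $D=1$, a factor of order $\sqrt{\log L}$ separates the two bounds.

## References

[1] Q. Lyu and X. Fu, "Nonlinear multiview analysis: Identifiability and neural network-assisted implementation," *IEEE Trans. Signal Process.*, vol. 68, pp. 2697–2712, 2020.

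[2] Q. Lyu and X. Fu, "Finite-sample analysis of deep CCA-based unsupervised post-nonlinear multimodal learning," *IEEE Trans. Neural Netw. Learn. Syst.*, 2023.

[3] G. Andrew, R. Arora, J. Bilmes, and K. Livescu, "Deep canonical correlation analysis," in *Proc. ICML*, 2013.

[4] R. Nakada, H. I. Gulluk, Z. Deng, W. Ji, J. Zou, and L. Zhang, "Understanding multimodal contrastive learning and incorporating unpaired data," arXiv:2302.06232, 2023.

[5] N. Sturma, C. Squires, M. Drton, and C. Uhler, "Unpaired multi-domain causal representation learning," in *Proc. NeurIPS*, 2023.

[6] S. Timilsina, S. Shrestha, and X. Fu, "Identifiable shared component analysis of unpaired multimodal mixtures," in *Proc. NeurIPS*, 2024.

[7] N. Ben-Ari, R. Talmon, and U. Shaham, "Unpaired canonical correlation analysis," arXiv:2610.09530, 2026.

[8] J. Unnikrishnan, S. Haghighatshoar, and M. Vetterli, "Unlabeled sensing with random linear measurements," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

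[9] S. Gong, Y. Wu, and J. Xu, "The broken-sample problem revisited II: Detecting hidden linear dependencies," arXiv:2611.29186, 2026.

[10] T. Galstyan, A. Karagulyan, and A. Minasyan, "Exact permutation recovery under unknown scalar affine transformation," arXiv:2607.08628, 2026.

[11] "Matching Gaussian databases with unknown geometry: From database alignment to graph alignment," arXiv:2612.35029, 2026.

[12] E. Arias-Castro, D. L. Donoho, X. Huo, and C. A. Tovey, "Connect the dots: How many random points can a regular curve pass through?" *Adv. Appl. Probab.*, vol. 37, 2005.

[13] E. Arias-Castro, D. L. Donoho, and X. Huo, "Adaptive multiscale detection of filamentary structures in a background of uniform random points," *Ann. Statist.*, vol. 34, 2006.

[14] M. A. Fischler and R. C. Bolles, "Random sample consensus," *Commun. ACM*, vol. 24, 1981.

[15] J. M. Hammersley, "A few seedlings of research," in *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, 1972.

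[16] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, pp. 167–178, 1968.

[17] J. E. Goodman and R. Pollack, "Upper bounds for configurations and polytopes in $\mathbb R^d$," *Discrete Comput. Geom.*, vol. 1, 1986.

[18] D. H. Hyers, "On the stability of the linear functional equation," *Proc. Natl. Acad. Sci. USA*, vol. 27, 1941.

[19] M. Blum, M. Luby, and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, vol. 47, 1993.

[20] Y. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
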